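# Minimizing the PAML-II Loss Yields Every Optimal Trade-off Between Set-Level False Alarms and Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passive-aggressive multilabel algorithms of Zhai and Wang compare two extreme labels with a learned threshold. We ask what their losses estimate when label sets are noisy. A predicted set raises a *false alarm* if it contains any irrelevant label, and makes a *miss* if it omits any relevant one. We show that, under arbitrary dependence among the $L$ labels, shifting the threshold of a single unrestricted minimizer of the expected PAML-II loss gives a Bayes classifier for every cost ratio between these events. An excess loss of $\epsilon$ gives excess risk at most $\sqrt{\epsilon/2}$ after the best shift, and this is exact for $L\ge4$. On $T$ i.i.d. examples with bounded inputs, tuned and averaged PAML-II with a held-out shift attains the dimension-free minimax rate $T^{-1/4}$, independently of $L$, provided the loss has a linear minimizer of bounded norm. Rules that predict from $m$ fixed conditional label moments cannot do the same. For $m\ge9L^2$, when a miss costs $\rho\ge1$ false alarms, their best worst-case ratio to the Bayes risk is $\Theta(\min\{\sqrt\rho,\,1+\sqrt L/\log m\})$. At equal costs they need $2^{\Omega(\sqrt L)}$ moments to guarantee excess risk below $1/20$.

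## CONTENTS

- I. Introduction
- II. Derivation of the PAML-I and PAML-II targets
- III. Analysis of PAML-II on noisy examples
- IV. Comparison with rules based on label moments
- V. Lower bound on the number of scores

## I. INTRODUCTION

### A. Problem setting

Let $\mathcal Y=\{1,\dots,L\}$. The algorithms of [1] maintain a matrix $\boldsymbol W$ whose columns are $L$ label predictors and one threshold predictor. Predictions depend on the score vector $f_{\boldsymbol W}(\boldsymbol x)\in\mathbb R^L$, whose $i$th entry is $\boldsymbol x^\top(\boldsymbol w^{(i)}-\boldsymbol w^{(L+1)})$. For scores $v$ and a label set $Y$, put

$$\ell_1=\max_{i\in Y}[1-v_i]_+,\qquad \ell_2=\max_{j\notin Y}[1+v_j]_+,$$

where an empty maximum is zero. The losses of PAML-I and PAML-II are

$$\Psi_1(v,Y)=\ell_1+\ell_2,\qquad \Psi_2(v,Y)=\ell_1^2+\ell_2^2 .$$

PAML-II starts from $\boldsymbol W_1=0$. In round $t$ it finds the lowest-scoring relevant label $r_t$ and the highest-scoring irrelevant label $s_t$. It takes $\boldsymbol W_{t+1}$ to minimize

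$$\tfrac12\|\boldsymbol W-\boldsymbol W_t\|_F^2+C\,[1-f_{\boldsymbol W}(\boldsymbol x_t)_{r_t}]_+^2+C\,[1+f_{\boldsymbol W}(\boldsymbol x_t)_{s_t}]_+^2,$$

dropping a term if its label does not exist. By [1, Theorem 4], if $\|\boldsymbol x_t\|\le R$ for all $t$, then every $\boldsymbol U$ satisfies

$$\sum_{t=1}^T\Psi_2(f_{\boldsymbol W_t}(\boldsymbol x_t),Y_t)\le\Big(4R^2+\frac1C\Big)\Big(\frac12\|\boldsymbol U\|_F^2+C\sum_{t=1}^T\Psi_2(f_{\boldsymbol U}(\boldsymbol x_t),Y_t)\Big).\tag{1}$$

So PAML-II nearly minimizes $\Psi_2$. On noisy data the minimum is positive, and (1) does not say whether the resulting predictions are optimal for any classification problem. Our question is: **which decision problem do these losses solve, and could a method that estimates label probabilities or label correlations solve it too?**

Let $(\boldsymbol x,Y)$ have an arbitrary distribution $\mathcal D$. For a possibly randomized set-valued classifier $h$, define its false alarm and miss probabilities

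$$a(h)=\Pr[h(\boldsymbol x)\not\subseteq Y],\qquad b(h)=\Pr[Y\not\subseteq h(\boldsymbol x)].$$

For real $\theta$, define the cost

$$c_\theta(S,Y)=(1+\theta)\mathbf 1[S\not\subseteq Y]+(1-\theta)\mathbf 1[Y\not\subseteq S].$$

The values $\theta\in[-1,1]$ cover all cost ratios. In the terminology of [1], $c_0$ charges 1 for a Type-I or Type-II mistake and 2 for a Type-III mistake. The risk and excess risk are

$$\mathcal R_\theta(h)=(1+\theta)a(h)+(1-\theta)b(h),\qquad \Delta_\theta(h)=\mathcal R_\theta(h)-\inf_{h'}\mathcal R_\theta(h').$$

For $k=1,2$, let $\mathcal E_k(f)$ be $\mathbb E\Psi_k(f(\boldsymbol x),Y)$ minus its infimum over all measurable score functions.

Write $\bar v$ for $v$ clipped to $[-1,1]^L$, and put

$$S_\tau(v)=\{i:\bar v_i>\tau\},\qquad h^f_\tau(\boldsymbol x)=S_\tau(f(\boldsymbol x)).$$

The unshifted prediction rule is $h_0^f$. Throughout, $\log$ has base 2.

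### B. Results

Theorem 1 shows that if $\mathcal E_2(f)=0$, then $h^f_\theta$ is Bayes-optimal for $c_\theta$ for all $\theta\in[-1,1]$ at once. Theorem 2 gives the sharp approximate version, together with a Neyman–Pearson form. Theorem 3 turns this into a guarantee for the unmodified PAML-II update on i.i.d. data.

Theorem 4 determines, up to constant factors for $m\ge9L^2$, how well $m$ fixed label moments can replace the $L$ scores of PAML-II. Theorem 5 shows that a convex surrogate with attained minima needs at least $L$ scores for $c_0$. It needs at least $\lfloor3L/2\rfloor$ if the cost of a Type-III mistake is lowered to any value in $[1,2)$.

Like exact-match accuracy, the risks $\mathcal R_\theta$ are informative only when some label sets have appreciable conditional probability, because $a(h)+b(h)\ge\Pr[h(\boldsymbol x)\ne Y]$.

### C. Related work

The loss $\Psi_1$ goes back to Guo and Schuurmans [2]. It is the Lovász hinge of a nonmodular set function that depends on $Y$. Finocchiaro, Frongillo and Nueve [3] prove that a Lovász hinge whose set function does not depend on $Y$ is consistent only in the modular case. They also prove inconsistency for a class of $Y$-dependent functions. The target $c_0$ escapes these results because it is submodular in the *predicted* set.

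The tools in Section II are classical. Nested minimizers of parametric submodular problems are due to Topkis [4], and their relation to convex problems is presented in [5]. For one label, Lemma 1 contains the usual mixture representation of the squared loss [6]. To our knowledge, their consequences for the PAML losses have not been noticed.

Marginal probabilities are known not to determine optimal joint predictions [7]. Dimension bounds for *exact* calibration are studied in [8], but such bounds can disappear under approximation. For the Jaccard loss, exact calibration needs exponential dimension, while polynomially many label features suffice for any fixed accuracy [9]. The lower bounds of Theorem 4 survive approximation. They extend the idea of approximate inclusion–exclusion [10] from low-order moments to arbitrary ones.

Mao, Mohri and Zhong [11] state a label-independent bound for an $L$-score logistic surrogate and every multilabel target. Remark 3 shows that this statement does not hold for our target.

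## II. DERIVATION OF THE PAML-I AND PAML-II TARGETS

**Lemma 1.** *For every $v\in[-1,1]^L$ and $Y\subseteq\mathcal Y$,*

$$\Psi_1(v,Y)=\int_{-1}^1c_0(S_\tau(v),Y)\,d\tau,\qquad \Psi_2(v,Y)=2\int_{-1}^1c_\tau(S_\tau(v),Y)\,d\tau .$$

*Proof.* For $\tau\in(-1,1)$, a false alarm occurs exactly when $\tau<-1+\ell_2$. A miss occurs exactly when $\tau\ge1-\ell_1$. These intervals have lengths $\ell_2$ and $\ell_1$. The integrals of $1+\tau$ and $1-\tau$ over them are $\ell_2^2/2$ and $\ell_1^2/2$, respectively. □

For a distribution $p$ on label sets, let $F_\theta(S)=\mathbb E_{Y\sim p}\,c_\theta(S,Y)$.

**Lemma 2.** *There is $v^*\in[-1,1]^L$, depending measurably on $p$, such that $S_\theta(v^*)$ minimizes $F_\theta$ for every real $\theta$.*

*Proof.* The value of $\mathbf 1[S\not\subseteq Y]$ at $A\cup B$ is the larger of its values at $A$ and $B$. Its value at $A\cap B$ is at most the smaller. Hence it is submodular in $S$. The same holds for $\mathbf 1[Y\not\subseteq S]$, with union and intersection exchanged. Thus $F_\theta$ is submodular for $|\theta|\le1$.

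The function $g(S)=\Pr[S\not\subseteq Y]-\Pr[Y\not\subseteq S]$ is nondecreasing, and $F_{\theta'}=F_\theta+(\theta'-\theta)g$. Let $-1<\theta\le\theta'<1$, and let $A$ and $B$ minimize $F_\theta$ and $F_{\theta'}$, respectively. Then

$$
\begin{aligned}
F_\theta(A\cup B)+F_{\theta'}(A\cap B)&\le F_\theta(A)+F_\theta(B)+(\theta'-\theta)g(A\cap B)\\
&\le F_\theta(A)+F_{\theta'}(B).
\end{aligned}
$$

Therefore $A\cap B$ minimizes $F_{\theta'}$. Taking $\theta=\theta'$ shows that there is a smallest minimizer $A_\theta$. Taking $\theta<\theta'$ shows that $A_{\theta'}\subseteq A_\theta$. Define

$$v_i^*=\sup\big(\{-1\}\cup\{\theta\in(-1,1)\cap\mathbb Q:\ i\in A_\theta\}\big),$$

which is measurable in $p$. There are three ranges of $\theta$.

1) If $-1\le\theta<1$, then $S_\theta(v^*)=A_{\theta'}$ for all $\theta'>\theta$ close enough to $\theta$. Optimality at $\theta$ follows by continuity.

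2) If $\theta\ge1$, then $S_\theta(v^*)=\varnothing$. This set has no false alarms and maximizes the miss probability, whose coefficient is nonpositive.

3) If $\theta<-1$, then $S_\theta(v^*)=\mathcal Y$, and the argument is symmetric. □

**Theorem 1.** *For every $\mathcal D$ and every measurable $f$,*

$$\mathcal E_1(f)\ge\int_{-1}^1\Delta_0(h_\tau^f)\,d\tau,\qquad \mathcal E_2(f)\ge2\int_{-1}^1\Delta_\tau(h_\tau^f)\,d\tau,\tag{2}$$

*with equality when $f$ takes values in $[-1,1]^L$. Both expected losses have minimizers. If $\mathcal E_1(f)=0$, then $h_0^f$ is Bayes-optimal for $c_0$. If $\mathcal E_2(f)=0$, then $h_\theta^f$ is Bayes-optimal for $c_\theta$ for every $\theta\in[-1,1]$.*

*Proof.* Clipping increases neither loss and leaves $h^f_\tau$ unchanged, so we may assume that $f$ is clipped. By Lemma 1,

$$\mathbb E\Psi_1=\int_{-1}^1\mathcal R_0(h_\tau^f)\,d\tau,\qquad \mathbb E\Psi_2=2\int_{-1}^1\mathcal R_\tau(h_\tau^f)\,d\tau .$$

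The $\pm1$ indicator of a Bayes classifier for $c_0$ minimizes the first integrand at every $\tau\in(-1,1)$. Applying Lemma 2 to the law of $Y$ given $\boldsymbol x$ gives a function that minimizes the second integrand at every $\tau$. Subtracting these minima proves (2).

Both integrands in (2) are nonnegative. They are right-continuous, by dominated convergence and continuity of the Bayes risk in $\tau$. So a zero integral forces the integrand to vanish on $[-1,1)$. At $\theta=1$ the empty set is optimal. □

## III. ANALYSIS OF PAML-II ON NOISY EXAMPLES

Equation (2) controls an average over cost ratios. The next theorem controls each ratio separately.

**Theorem 2.** *Suppose $\mathcal E_2(f)\le\epsilon$ with $\epsilon>0$, and put $\delta=\sqrt{\epsilon/2}$. Let $\tilde h_\theta$ predict with $h^f_\tau$, where $\tau$ is uniform on $[\theta-\delta,\theta+\delta]$.*

1) *For every $\theta\in[-1,1]$, we have $\Delta_\theta(\tilde h_\theta)\le\delta$. Consequently,*
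$$\inf_{\tau\in\mathbb R}\Delta_\theta(h_\tau^f)\le\sqrt{\mathcal E_2(f)/2}.\tag{3}$$

2) *For every classifier $h$, there is $\theta\in[-1,1]$ such that both*
$$a(\tilde h_\theta)\le a(h)+\delta/2\quad\text{and}\quad b(\tilde h_\theta)\le b(h)+\delta/2 .$$

3) *For every $L\ge4$ and $\epsilon\in(0,2]$, some $\mathcal D$ and $f$ satisfy $\mathcal E_2(f)=\epsilon$ and give equality in (3) at $\theta=0$.*

*Proof.* 1) Put $g=a-b\in[-1,1]$, so that $\mathcal R_\tau=\mathcal R_\theta+(\tau-\theta)g$. For any classifier $h$,

$$\mathcal R_\theta(h_\tau^f)-\mathcal R_\theta(h)\le\Delta_\tau(h_\tau^f)+|\tau-\theta|+(\tau-\theta)g(h).$$

Average over $\tau$. The last term has mean zero. The first vanishes for $|\tau|>1$, by the last two cases in the proof of Lemma 2. Hence (2) gives

$$\mathcal R_\theta(\tilde h_\theta)-\mathcal R_\theta(h)\le\frac{\epsilon}{4\delta}+\frac\delta2=\delta .$$

An infimum is at most an average, so letting $\epsilon$ decrease to $\mathcal E_2(f)$ gives (3).

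2) Let $z_1(\theta)=a(\tilde h_\theta)-a(h)$ and $z_2(\theta)=b(\tilde h_\theta)-b(h)$. These are continuous, being moving averages of bounded functions. Part 1 gives

$$(1+\theta)z_1(\theta)+(1-\theta)z_2(\theta)\le\delta .$$

If $z_1=z_2$ at some $\theta\in[-1,1]$, use that $\theta$. Otherwise $z_1-z_2$ has constant sign. Use $\theta=1$ if it is positive and $\theta=-1$ if it is negative.

3) Let $\eta=\sqrt{\epsilon/2}$ and use a single input. Give probability $\eta$ to $\{1,2\}$, and probability $(1-\eta)/4$ to each of

$$\{1\},\quad\{2\},\quad\mathcal Y\setminus\{3\},\quad\mathcal Y\setminus\{4\}.$$

Then $F_\tau(\{1,2\})=1-\eta$. Each of the four displayed sets has $a+b=1$, and each set of probability zero has $a+b\ge1$. So for $|\tau|\le1$, every set other than $\{1,2\}$ costs at least $1-|\tau|$.

Take $f=0$. It predicts $\varnothing$ for $\tau\ge0$ and $\mathcal Y$ for $\tau<0$, at cost exactly $1-|\tau|$. By Theorem 1,

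$$\mathcal E_2(f)=2\int_{-1}^1[\eta-|\tau|]_+\,d\tau=2\eta^2=\epsilon .$$

Meanwhile $\Delta_0(h_\tau^f)=\eta$ for every $\tau$. □

*Remark 1.* The shift in (3) is necessary. Take the last distribution with $L=4$ and $\eta=0$, and let $f=(s,-s,s,-s)$. As $s\downarrow0$, we have $\mathcal E_2(f)\to0$. However, the unshifted prediction $\{1,3\}$ has $\Delta_0=1/2$ for every $s>0$.

We now combine (1) and (3). For $B>0$, write

$$K=R^2B^2,\qquad \mathcal A_B=\inf_{\|\boldsymbol U\|_F\le B}\mathcal E_2(f_{\boldsymbol U}).$$

Given $2T$ examples, run PAML-II on the first $T$ with $C=\sqrt{K/T}/(4R^2)$. Let $\hat f$ be the score function of $T^{-1}\sum_{t\le T}\boldsymbol W_t$. For each $\theta$, let $\hat h_\theta$ be a classifier $h^{\hat f}_\tau$ with the least empirical $c_\theta$-cost on the other $T$ examples. The same weights serve every $\theta$.

**Theorem 3.** *Suppose the examples are i.i.d., $\|\boldsymbol x\|\le R$ almost surely, and $1\le K\le T$. Then*

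$$\mathbb E\sup_{|\theta|\le1}\Delta_\theta(\hat h_\theta)\le\sqrt{\mathcal A_B/2}+7\,(K/T)^{1/4}.$$

*Conversely, for every $L\ge1$ and every learner given $2T$ examples, there is such a distribution in dimension $\lceil4\sqrt{KT}\rceil$ with $\mathcal A_B=0$ and $\mathbb E\Delta_0\ge\frac19(K/T)^{1/4}$.*

*Proof.* 1) *Upper bound.* The matrix $\boldsymbol U=0$ has loss at most 2. So in the definition of $\mathcal A_B$ we may restrict to matrices of expected loss at most 2. We use the standard online-to-batch conversion. Take expectations in (1), noting that $\boldsymbol W_t$ is independent of example $t$, and use convexity of $\Psi_2$. This gives

$$\mathbb E\,\mathcal E_2(\hat f)\le\mathcal A_B+8CR^2+\frac{2K}T+\frac{B^2}{2CT}\le\mathcal A_B+6\sqrt{K/T}.$$

Condition on $\hat f$. A false alarm occurs when $\tau$ lies below the largest clipped irrelevant score. A miss occurs when $\tau$ is at least the smallest clipped relevant score. Each is a threshold event for one scalar random variable.

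Let $Z$ be the largest deviation of a held-out frequency from its probability, over both events and all $\tau$. The Dvoretzky–Kiefer–Wolfowitz inequality [12] and a union bound give $\Pr[Z>z]\le4e^{-2Tz^2}$. Integration yields $\mathbb EZ^2\le(1+\ln4)/(2T)$.

Every empirical cost is within $2Z$ of its expectation. Thus, by (3),

$$\sup_{|\theta|\le1}\Delta_\theta(\hat h_\theta)\le\sqrt{\mathcal E_2(\hat f)/2}+4Z .$$

By Jensen's inequality, the right side has expectation at most $\sqrt{\mathcal A_B/2}+\sqrt3(K/T)^{1/4}+5/\sqrt T$. This implies the bound.

2) *Lower bound.* We use Assouad's method. Put $d=\lceil4\sqrt{KT}\rceil$ and $\eta=\sqrt{K/d}\le1/2$, and draw $\sigma$ uniformly from $\{-1,1\}^d$. Let $\boldsymbol x$ be uniform on $R\boldsymbol e_1,\dots,R\boldsymbol e_d$. At $R\boldsymbol e_j$, let $Y=\mathcal Y$ with probability $(1+\eta\sigma_j)/2$, and let $Y=\varnothing$ otherwise.

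At this input, $\mathcal Y$ is optimal for $\theta\le\eta\sigma_j$ and $\varnothing$ is optimal for $\theta\ge\eta\sigma_j$. By Theorem 1, giving every label the score $\eta\sigma_j$ minimizes the expected loss. These scores come from zero label predictors and the threshold predictor $-\eta\sigma/R$, whose norm is $B$. Hence $\mathcal A_B=0$.

Flipping $\sigma_j$ changes the law of the sample by Kullback–Leibler divergence

$$\frac{2T}d\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{6T\eta^2}d\le\frac38 .$$

By Pinsker's inequality, the total variation distance is below $1/2$. So the learner fails to output the $c_0$-optimal set at $R\boldsymbol e_j$ with probability at least $1/4$. Every other set has conditional excess cost at least $\eta$. Therefore $\mathbb E\Delta_0\ge\eta/4$ for some $\sigma$, and $d\le5\sqrt{KT}$ completes the proof. □

*Remark 2.* Inequality (1) uses only inner products, so the upper bound also holds with kernels. The Gaussian kernel space is dense in $L^2$ of any distribution on $\mathbb R^d$ [13], and $\sqrt{\Psi_2}$ is Lipschitz in the scores. Hence $\mathcal A_B\to0$ as $B\to\infty$. With $B\to\infty$ and $B^2/T\to0$, the procedure above is then consistent for every $\mathcal D$, uniformly over the cost ratio.

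## IV. COMPARISON WITH RULES BASED ON LABEL MOMENTS

A *moment rule of size $m$* has two parts. The first is a map $\phi:2^{\mathcal Y}\to\mathbb R^m$, fixed before $\mathcal D$ is chosen. The second is a possibly randomized decoder that predicts from $\mathbb E[\phi(Y)\mid\boldsymbol x]$ alone. Both parts may depend on the costs. We grant the rule exact moments and unlimited computation.

This describes the unrestricted population minimizer of any surrogate of the form

$$\psi_0(u)+\sum_{j=1}^m\psi_j(u)\phi_j(Y)+\chi(Y).$$

Examples are binary relevance, sums of pairwise ranking losses, least-squares regression on a fixed label embedding, and exponential families with $m$ sufficient statistics.

For $\rho\ge1$, consider the risk $a+\rho b$, which is a multiple of $\mathcal R_\theta$ with $\theta=(1-\rho)/(1+\rho)$. Let $\Gamma(L,m,\rho)$ be the infimum of the factors by which a moment rule of size $m$ can approximate the Bayes risk on all distributions. By Theorem 1, minimizers of the PAML-II loss achieve factor 1.

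We use two facts from communication complexity. Both concern real matrices indexed by pairs of subsets of $\{1,\dots,n\}$. The $\gamma_i$ are positive absolute constants.

**Fact 1.** *If $|N(A,B)-\mathbf 1[A\cap B=\varnothing]|\le1/3$ for all $A,B$, then $\log(1+\operatorname{rank}N)\ge\gamma_0\sqrt n$.*

This is the approximate rank bound for disjointness [14]. It also follows from [15, Theorems 1.4 and 2.6] applied to OR.

**Fact 2.** *Some matrix of rank at most $2^{\gamma_1\sqrt n}$ is zero on disjoint pairs and lies in $[1/2,1]$ on intersecting pairs.*

To obtain Fact 2, recall that disjointness has a bounded-error protocol using $O(\sqrt n)$ qubits and no prior entanglement [16]. Use it in a binary search for a common element. At level $j\ge1$, repeat it $O(j)$ times so that the error is at most $2^{-j-1}$. Check the final candidate directly, and accept only if it lies in both sets. This protocol never accepts a disjoint pair, and accepts an intersecting pair with probability at least $1/2$. It communicates $q=O(\sum_jj\sqrt{n2^{-j}})=O(\sqrt n)$ qubits. Its matrix of acceptance probabilities has rank at most $4^q$ [17].

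**Lemma 3.** *There is $\gamma_2>0$ with the following property. Suppose $\alpha\ge1$ and $\sqrt\alpha\log(m+2)\le\gamma_2\sqrt n$. For every map $\phi$ from subsets of $\{1,\dots,n\}$ to $\mathbb R^m$, there are a set $S$ and distributions $\sigma_+,\sigma_-$ with*

$$\mathbb E_{\sigma_+}\phi=\mathbb E_{\sigma_-}\phi,\qquad \sigma_+(Y\not\subseteq S)\ge\tfrac12,\qquad\sigma_-(Y\not\subseteq S)\le\tfrac1\alpha .$$

*Proof.* 1) *A separating polynomial.* Let $k=\lceil\sqrt\alpha\rceil$ and

$$G(t)=T_k\big(1+2(1-t)/\alpha\big),$$

where $T_k$ is the Chebyshev polynomial. Then $|G|\le1$ on $[1,\alpha]$. For $z\ge0$ we have $1+k^2z\le T_k(1+z)\le e^{k\sqrt{2z}}$, so $3\le G\le e^6$ on $[-1,0]$.

By Weierstrass's theorem, fix a polynomial $H$ within $1/3$ of 0 on $[-1,1]$ and within $1/3$ of 1 on $[3,e^6]$. It does not depend on $\alpha$. The polynomial $P=H\circ G$ has degree $D\le2\sqrt\alpha\deg H$. Choose $\gamma_2<\gamma_0/(2\deg H)$.

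2) *A box that the features miss.* Let $V$ be the span of $1,\phi_1,\dots,\phi_m$. Let $Q_S$ consist of the functions $u$ with $u(Y)\in[-1,0]$ for $Y\subseteq S$ and $u(Y)\in[1,\alpha]$ otherwise.

Suppose every $Q_S$ contains some $u_S\in V$. Then the matrix $N(S,Y)=P(u_S(Y))$ is within $1/3$ of $\mathbf 1[Y\subseteq S]$, which indicates that $Y$ is disjoint from the complement of $S$. Its rows lie in the span of the $D$-fold products of $1,\phi_1,\dots,\phi_m$. Thus its rank is at most $(m+1)^D$, and

$$\log(1+\operatorname{rank}N)\le D\log(m+2)<\gamma_0\sqrt n .$$

This contradicts Fact 1. Hence $Q_S\cap V=\varnothing$ for some $S$.

3) *The two distributions.* Since $Q_S$ is compact and convex, there is $\sigma\perp V$ with $\langle\sigma,u\rangle>0$ for all $u\in Q_S$. The entries of $\sigma$ sum to zero. After scaling, $\sigma=\sigma_+-\sigma_-$ for two distributions with disjoint supports and equal means of $\phi$.

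Let $q_\pm=\sigma_\pm(Y\not\subseteq S)$. Choose $u\in Q_S$ at its lower endpoints on the support of $\sigma_+$ and at its upper endpoints elsewhere. Then

$$q_+-(1-q_+)-\alpha q_->0 .$$

This gives $q_+>1/2$ and $q_-<1/\alpha$. □

**Theorem 4.** *The following hold with absolute constants.*

1) *For all $L\ge1$, $\rho\ge1$ and $m\ge9L^2$,*
$$\Gamma(L,m,\rho)=\Theta\Big(\min\Big\{\sqrt\rho,\ 1+\frac{\sqrt L}{\log m}\Big\}\Big).$$
*The lower bound holds for every $m\ge2$.*

2) *If $L>20$ and $4\log(m+2)\le\gamma_2\sqrt{L-20}$, then every moment rule of size $m$ has $\Delta_0\ge1/20$ on some distribution.*

*Both lower bounds remain valid when the decoder is tuned to the distribution.*

*Proof.* In the first two steps, $F(S)$ denotes the conditional value of $a+\rho b$ for the prediction $S$.

1) *Lower bound on $\Gamma$.* Put

$$\alpha=\min\{\rho,\ \gamma_2^2L/\log^2(m+2)\}.$$

Since $\Gamma\ge1$, it suffices to prove $\Gamma\ge\sqrt\alpha/6$ when $\alpha\ge4$. Take $S$ and $\sigma_\pm$ from Lemma 3, and let $\delta=\sqrt\alpha/\rho\le1/\sqrt\alpha\le1/2$.

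Use two inputs $\boldsymbol x_+$ and $\boldsymbol x_-$, where $\boldsymbol x_+$ has probability $1/\sqrt\alpha$. At $\boldsymbol x_\pm$, let $Y=S$ with probability $1-\delta$, and draw $Y$ from $\sigma_\pm$ otherwise. The moments agree, so the rule has the same prediction law at both inputs.

Predicting $S$ costs at least $\rho\delta/2=\sqrt\alpha/2$ at $\boldsymbol x_+$, and hence at least $1/2$ overall. Any other set is wrong with probability at least $1/2$ at each input. So the rule has risk at least $1/2$.

On the other hand, $\mathcal Y$ costs at most 1 at $\boldsymbol x_+$, and $S$ costs at most $\delta+\rho\delta/\alpha\le2/\sqrt\alpha$ at $\boldsymbol x_-$. The Bayes risk is therefore at most $3/\sqrt\alpha$.

2) *Upper bound on $\Gamma$.* Fix an input with conditional law $p$. The $L$ marginals determine the set $M=\{i:\Pr[i\in Y]>1/2\}$. Any other set has probability at most $1/2$, so

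$$\min_SF(S)\ge\tfrac12\min\{F(M),1\}.$$

Suppose further moments determine a number $\hat F$ with $\hat F\le F(M)\le\beta\hat F$, where $\beta\ge1$. Predict $M$ if $\hat F\le1/\sqrt\beta$, and predict $\mathcal Y$ otherwise. In both cases the cost is at most $\sqrt\beta\min\{F(M),1\}$. Hence $\Gamma\le2\sqrt\beta$. We construct $\hat F$ in two ways.

a) By the Gilbert–Varshamov bound, the label sets can be encoded by binary words of length $6L$ with relative distance at least $1/4$. Let $\hat F$ be the expected relative distance between the words of $M$ and $Y$. It is determined by $M$ and the mean codeword, and

$$\hat F\le1-p(M)\le F(M)\le2\rho(1-p(M))\le8\rho\hat F .$$

This uses $7L\le m$ moments and gives $\Gamma=O(\sqrt\rho)$.

b) Let $n=\max\{1,\lfloor(\log m/(2\gamma_1))^2\rfloor\}$. Fact 2 provides a matrix $N$ of rank at most $\sqrt m$. (For $n=1$, use the rank-one intersection matrix.) Partition $\mathcal Y$ into $k=\lceil L/n\rceil$ blocks $J$ of size at most $n$, and set

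$$\hat F=\frac1k\sum_J\mathbb E\big[N(J\cap M,\,J\setminus Y)+\rho\,N(J\setminus M,\,J\cap Y)\big].$$

A false alarm or a miss occurs exactly when it occurs in some block. Hence $\hat F\le F(M)\le2k\hat F$. A rank factorization of $N$ shows that $L+2k\sqrt m\le m$ moments determine $M$ and $\hat F$. Thus

$$\Gamma\le2\sqrt{2k}=O(1+\sqrt L/\log m).$$

3) *Equal costs.* Reserve a set $J$ of 20 labels. On subsets of the remaining labels, apply Lemma 3 with $\alpha=16$ to the map

$$A\mapsto\frac1{20}\sum_{j\in J}\phi(A\cup\{j\}).$$

Use two equally likely inputs. At $\boldsymbol x_\pm$, let $Y=S\cup J$ with probability $1/5$. Otherwise let $Y=A\cup\{j\}$, where $A\sim\sigma_\pm$ and $j$ is independent and uniform in $J$. Again the moments agree.

The prediction $S\cup J$ has conditional $c_0$-cost $\frac45\big(1+\sigma_\pm(A\not\subseteq S)\big)$. At $\boldsymbol x_+$ this is at least $6/5$, whereas $\varnothing$ costs at most 1. At $\boldsymbol x_-$ it is at most $17/20$, whereas every other set has probability at most $1/25$ and so costs at least $24/25$.

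Every common prediction therefore has excess cost at least $1/10$ at one of the two inputs. This gives $\Delta_0\ge1/20$. □

*Remark 3.* For a target loss $\ell$ with values in $[0,1]$, the surrogate in [11, Section 5] is

$$\sum_S(1-\ell(S,Y))\Big(\ln\sum_{S'}e^{\langle y_{S'},u\rangle}-\langle y_S,u\rangle\Big),$$

where $y_S$ is the $\pm1$ indicator of $S$ and predictions are the signs of $u$. It defines a moment rule of size $L+1$, so Theorem 4 rules out its consistency for $\ell=c_0/2$ when $L$ is large.

The failure can also be checked directly at $L=2$. Let $p(\varnothing)=3/5$ and $p(\{1\})=2/5$. The unique Bayes set is $\varnothing$. But the minimizing $u_1$ has the sign of

$$\mathbb E\sum_S(1-\ell(S,Y))(y_S)_1=\tfrac35\cdot(-\tfrac12)+\tfrac25\cdot1>0,$$

so label 1 is predicted.

## V. LOWER BOUND ON THE NUMBER OF SCORES

For $1\le\lambda\le2$, let $\ell^\lambda(S,Y)$ be 0 if $S=Y$, 1 if one set strictly contains the other, and $\lambda$ otherwise. Then $\ell^1$ is the exact-match loss and $\ell^2=c_0$.

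Say that *$k$ scores suffice* for a loss if there are convex functions $\Psi(\cdot,Y):\mathbb R^k\to\mathbb R$ and a decoder with two properties. For every $p$, the function $\mathbb E_p\Psi$ has a minimizer, and every minimizer is decoded to an optimal set. By Theorem 1, $L$ scores suffice for $\ell^2$.

**Theorem 5.** *If $k$ scores suffice for $\ell^2$, then $k\ge L$. If $k$ scores suffice for $\ell^\lambda$ with $1\le\lambda<2$, then $k\ge\lfloor3L/2\rfloor$.*

*Proof.* We apply the subgradient argument of [8] to a family $\mathcal F$ of label sets. Start with the chain of sets $\{1,\dots,j\}$ for $0\le j\le L$. If $\lambda<2$, then for each odd $j<L$ also include $\{1,\dots,j-1,j+1\}$ as a *twin* of $\{1,\dots,j\}$. Twins are the only incomparable pairs in $\mathcal F$.

The matrix $G=(1-\ell^\lambda(S,Y))_{S,Y\in\mathcal F}$ is block diagonal, with blocks

$$(1)\qquad\text{and}\qquad\begin{pmatrix}1&1-\lambda\\1-\lambda&1\end{pmatrix}.$$

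The second kind occurs only when $\lambda<2$, so $G$ is invertible. Give each twinned set probability $s/(2-\lambda)$ and each other member probability $s$, where $s>0$ normalizes the total. Then $Gp=s\mathbf 1$. Every member of $\mathcal F$ costs $1-s$, and every other set costs at least 1.

Let $u$ minimize $\mathbb E_p\Psi$, and let $S\in\mathcal F$ be its decoded set. There are subgradients $g_Y\in\partial\Psi(u,Y)$ with $\sum_Yp_Yg_Y=0$. If $k<|\mathcal F|-1$, some nonzero $z\in\mathbb R^{\mathcal F}$ satisfies

$$\sum_Yz_Y=0,\qquad\sum_Yz_Yg_Y=0 .$$

For small $t>0$, the point $u$ is a minimizer for both distributions $p\pm tz$. So $S$ is optimal for both, which forces all entries of $Gz$ to be equal. Since $G$ is invertible, $z$ is a multiple of $p$. Its entries sum to zero, so $z=0$, a contradiction.

Hence $k\ge|\mathcal F|-1$. This equals $L$ when $\lambda=2$, and $L+\lfloor L/2\rfloor$ otherwise. □
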